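\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,a4wide,hyperref}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{rem}[defi]{Remark}
\newtheorem{problem}[defi]{Problem}
\newtheorem{asum}{Assumption}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\dft}{def}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[Generic Well-Posedness of Regime-Switching Games]{A Sharp Threshold for Generic Well-Posedness of Markov Regime-Switching Games with Controlled Jump Rates and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}


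\begin{abstract}
In this paper, we study nonzero-sum stochastic differential games with full information, in which players with recursive utilities control the rates of a Markov chain and of a finite jump measure. The rates are affine in finitely many functions of the actions. The data are bounded and may depend on the whole path of a regime-switching jump-diffusion, whose Brownian part is not controlled. We perturb the marginal running payoffs by a deterministic $\gamma$-H\"older function of time, with $\gamma<1$. First, we prove that if the instantaneous game is separable (no concavity is then needed) or monotone, then for a generic perturbation there is exactly one Nash equilibrium, and approximate equilibria converge to it. Second, we prove generic existence when the instantaneous game is semialgebraic and always has an equilibrium. The exponent is sharp for uniqueness: a game of the first class has a continuum of equilibria for every small Lipschitz perturbation. We apply the results to players with entropy-penalized robust utilities who control a rate matrix, and to finite-action games in mixed strategies.
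\end{abstract}

\maketitle

\section{Introduction}

In a regime-switching model, the state of the economy is described by a Markov chain. The transition rates of this chain are often influenced by the agents themselves, for instance through prevention or lobbying. Under model uncertainty they are chosen by a fictitious player, the market. If preferences are given by stochastic differential utilities \cite{DE}, one obtains a game in which each payoff solves a backward stochastic differential equation (BSDE) with jumps. For such games and for robust utility, the reader may consult \cite{BMS,ES,JMN,OS} and the references therein.

Menoukeu-Pamen and Momeya \cite{MM} proved two maximum principles for nonzero-sum games of this type. The first verifies a given candidate under concavity, and the second characterizes critical points without concavity. In a zero-sum insurance game with two regimes, they found a bang-bang optimal rate matrix. Their general theorems do not say whether an equilibrium exists, or whether it is unique. These are the questions considered here.

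The difficulty appears even if each player has a dominant action in the instantaneous game. When one player switches from one extreme rate to the other, the generators of all the other players jump. The equilibrium is therefore described by a system of BSDEs with a discontinuous generator, to which no comparison theorem applies. In the Markovian Brownian case, existence was proved in \cite{HLP} for continuous generators and in \cite{HM} for a bang-bang game. Wang \cite{Wang} studies existence and generic uniqueness for the quadratic BSDE system of a two-player game with controlled drift. For controlled Markov chains, Levy \cite{Levy} showed that Markov equilibria may fail to exist, but do exist with a public correlation device; see also \cite{LT}. Blevins and Jeong \cite{BJ} obtain uniqueness in continuous-time discrete-choice games when the discount rate is large enough. For discounted finite games in discrete time, the number of Markov perfect equilibria is generically finite \cite{DoE,HL}. We are not aware of a uniqueness theorem for path-dependent bang-bang games with controlled rates and externalities of arbitrary sign and size.

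We prove such a theorem for generic running payoffs. We assume full information, bounded data, a finite jump intensity and Lipschitz generators of the form \eqref{gen}. In that form, a player's own action does not interact with the Brownian component of her utility. We add to the marginal running payoffs a deterministic function $w$ of time, which is known to all players. For every $\gamma<1$, the following holds for a set of $w$ that is both a dense $G_\delta$ and prevalent in the H\"older space $C^\gamma$.
\begin{itemize}
\item If the instantaneous game is separable or monotone, there is exactly one Nash equilibrium among all history-dependent controls, and approximate equilibria converge to it (Theorem \ref{thm:unique}). Nothing is assumed about concavity or monotonicity of the dynamic game, the length of the horizon or the strength of the interaction.
\item If the instantaneous game is semialgebraic and always has an equilibrium, each semialgebraic way of selecting its equilibria generates exactly one Nash equilibrium (Theorem \ref{thm:exist}; the generic set depends on the selection). In particular, finite-action games have a mixed equilibrium without any correlation device.
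\end{itemize}
Both statements follow from one result, Theorem \ref{thm:main}. Uniqueness fails at $\gamma=1$: Theorem \ref{thm:sharp} gives a game with a monotone instantaneous game and a continuum of equilibria for every small Lipschitz $w$. Thus the first statement cannot be obtained from a transversality argument with smooth perturbations.

Our approach is motivated by regularization by noise for forward equations \cite{CG,Davie}. The use of a fractional Brownian path as a witness of prevalence comes from Galeati and Gubinelli \cite{GG}. In economics, Brownian payoff shocks revealed over time are known to select an equilibrium in coordination games \cite{BFP,FP}, by an argument that relies on strategic complementarities. The obstacle in our setting is that the switching functions contain the jump component of a BSDE. This component is merely measurable in time, so Young integration is not available. We instead split the future into dyadic intervals and control the influence of each interval by the part of the noise that precedes it. This gives a linear estimate for a majorant of all equilibria at once. The density bound used in this step develops the freezing argument of Fournier and Printems \cite{FoP}; see also \cite{Ger}.

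The paper proceeds as follows. Section \ref{sec:model} describes the game. Section \ref{sec:main} contains the maximum principle and the main results. Section \ref{sec:appl} gives two applications, and Section \ref{sec:concl} concludes. The proofs for Section \ref{sec:main} are in the Appendix.

\section{Model and Problem Formulation}\label{sec:model}

Fix $T>0$ and a complete probability space $(\Omega,\cF,P)$. Let $\alpha$ be a Markov chain on $\mathbb{S}=\{e_1,\dots,e_D\}$ with rate matrix $(\lambda_{nj})$ and a deterministic initial state. Let $N$ be a regime-switching Poisson random measure on $\R_0=\R\setminus\{0\}$. Its intensity in the regime $e_n$ is a \emph{finite} measure $\nu^n$, and it has no jump in common with $\alpha$. Let $B$ be a Brownian motion independent of $(\alpha,N)$, and let $(\cF_t)$ be the augmented filtration generated by $B$, $N$ and $\alpha$.

We collect both kinds of jumps in one marked point process $\mu$ with mark space $\mathbb{M}=\mathbb{S}\sqcup\R_0$, where the mark $e_j$ stands for a switch to $e_j$. Its compensator is $\nu_t(\dd\zeta)\diff t$, where on $\{\alpha(t-)=e_n\}$
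\[
\nu_t=\sum_{j=1}^D\lambda_j(t)\delta_{e_j}+\nu^n,\qquad \lambda_j(t)=\lambda_{nj}\mathbf 1_{j\ne n}.
\]
We write $\widetilde\mu$ for the compensated measure, $\mu_t=\mu((0,t]\times\mathbb{M})$ for the number of jumps, and $\Lambda$ for a constant bound on $\nu_t(\mathbb{M})$. Every square integrable martingale has a representation as a stochastic integral with respect to $B$ and $\widetilde\mu$.

The abbreviation a.e.\ refers to $\dd t\otimes P$. We denote by $L^1$ the separable space of predictable processes with finite norm $\|V\|_1=E\int_0^T|V(t)|\diff t$.

There are $I$ players. Player $i$ has a compact action set $\mathbb{A}_i$ in a Euclidean space, and $\cA_i$ is the set of all predictable $\mathbb{A}_i$-valued processes. Put $\mathbb{A}=\prod_i\mathbb{A}_i$ and $\cA=\prod_i\cA_i\subset L^1$. Controls that agree a.e.\ are identified. A \emph{perturbation} is a bounded deterministic Borel function
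\[
w=(w_1,\dots,w_I):[0,T]\to\R^{m_1}\times\dots\times\R^{m_I}=\R^m .
\]
Given $u\in\cA$ and $w$, the utility of player $i$ solves
\begin{equation}\label{bsde}
\left\{\begin{aligned}
\dd Y_i(t)&=-g_i\big(t,Y_i(t-),Z_i(t),K_i(t,\cdot),u(t),w_i(t)\big)\diff t\\
&\qquad+Z_i(t)\diff B(t)+\int_{\mathbb{M}}K_i(t,\zeta)\,\widetilde\mu(\dd t,\dd\zeta),\\
Y_i(T)&=\xi_i,
\end{aligned}\right.
\end{equation}
with a generator of the form
\begin{equation}\label{gen}
g_i(t,y,z,k,u,x)=\rho_i(y)\Big[f_i(t,u)+\big\langle x+a_i(t,y,k),\chi_i(u)\big\rangle\Big]+c_i(t,y,z,k,u_{-i}).
\end{equation}
Here $k\in L^2(\nu_t)$, and $u_{-i}$ denotes the actions of the other players. The functions $\chi_i:\mathbb{A}\to\R^{m_i}$, $\rho_i:\R\to(0,\infty)$ and $f_i(t,\cdot)$ are continuous. The coefficients $f_i,a_i,c_i$ are jointly measurable, and predictable in $(t,\omega)$. In particular, they and $\xi_i$ may depend on the path of any forward regime-switching jump-diffusion defined under $P$. The factor $\rho_i$ is only needed in Section \ref{sec:entropy}.

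\begin{asum}\label{A}
Each $\xi_i$ is bounded and $\cF_T$-measurable. For every $R>0$ there is $L_R\ge1$ such that the following holds for all $i$, $(t,\omega)$ and $|x|,|x'|\le R$.
\begin{enumerate}
\item $|g_i(t,0,0,0,u,x)|\le L_R$, and $g_i$ is $L_R$-Lipschitz in $(y,z)$.
\item There is a kernel $\psi$ with values in $[-1+1/L_R,L_R]$, predictable in $(t,\omega)$ and jointly measurable in all the variables involved, such that
\[
g_i(t,y,z,k,u,x)-g_i(t,y,z,k',u,x)=\int_{\mathbb{M}}\psi(\zeta)(k-k')(\zeta)\,\nu_t(\dd\zeta).
\]
\item If $y,y',k,k'$ are bounded by $R$, then $|a_i(t,y,k)|\le L_R$ and
\begin{align*}
|a_i(t,y,k)-a_i(t,y',k')|&\le L_R\big(|y-y'|+\|k-k'\|_{L^1(\nu_t)}\big),\\
|g_i(t,y,z,k,u,x)-g_i(t,y,z,k,u',x')|&\le L_R\big(|u-u'|+|x-x'|\big).
\end{align*}
\end{enumerate}
\end{asum}

Condition (2) is the usual condition for comparison in the presence of jumps \cite{Royer}. The generator is Lipschitz in $(y,z,k)$, so \eqref{bsde} has a unique square integrable solution \cite{Bech}. By Lemma \ref{lem:bsde}, $Y_i$ and $K_i$ are bounded. We put $J_i^w(u)=Y_i(0)$.

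\begin{rem}\label{rem:basic}
The basic example is the following. Let $P^u$ be the measure equivalent to $P$ under which $B$ remains a Brownian motion and $\mu$ has compensator
\[
\Big(1+\sum_{l=1}^I\langle \ell_l(t,\zeta),u_l(t)\rangle\Big)\nu_t(\dd\zeta)\diff t .
\]
Here the $\ell_l$ are bounded and predictable, and the factor in parentheses is bounded away from zero. Let
\[
J_i^w(u)=E_{P^u}\Big[\xi_i+\int_0^T\big(f_i(t,u(t))+\langle w_i(t),u_i(t)\rangle\big)\diff t\Big],
\]
with $f_i$ bounded and uniformly Lipschitz in $u$. This is \eqref{gen} with $\rho_i=1$, $\chi_i(u)=u_i$, $a_i=\int\ell_ik\diff\nu_t$ and $c_i=\sum_{l\ne i}\langle\int\ell_lk\diff\nu_t,u_l\rangle$. The players thus act on the forward process through its law, and their controls are functions of the observed history.
\end{rem}

We call $u\in\cA$ an \emph{$\epsilon$-Nash equilibrium} for $w$ if $J_i^w(v,u_{-i})\le J_i^w(u)+\epsilon$ for all $i$ and all $v\in\cA_i$. For $\epsilon=0$ it is a \emph{Nash equilibrium}.

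\begin{problem}\label{prob}
Decide for which classes of perturbations a typical $w$ gives a game with a Nash equilibrium, and when this equilibrium is unique and stable.
\end{problem}

\section{Generic well-posedness of Markov regime-switching stochastic differential games}\label{sec:main}

Assumption \ref{A} is in force throughout this section.

\subsection{An equivalent maximum principle}

For $x=(x_1,\dots,x_I)\in\R^m$, the \emph{instantaneous game} at $(t,\omega)$ is the static game on $\mathbb{A}$ with payoffs
\[
h_i(t,x,u)=f_i(t,u)+\langle x_i,\chi_i(u)\rangle .
\]
Let $\NE(t,x)\subset\mathbb{A}$ be its set of Nash equilibria. For $u\in\cA$ we define the \emph{switching process}
\[
S^{u,w}(t)=w(t)+a^{u,w}(t),\qquad a^{u,w}(t)=\big(a_i(t,Y_i(t-),K_i(t,\cdot))\big)_{i\le I}.
\]
The next statement is the usual comparison argument (compare \cite{HLP,MM}), written for our setting.

\begin{thm}[Equivalent maximum principle]\label{thm:mp}
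A control $u\in\cA$ is a Nash equilibrium for $w$ if and only if $u(t)\in\NE(t,S^{u,w}(t))$ a.e. In that case, no deviation of player $i$ increases $Y_i(\tau)$ at any stopping time $\tau\le T$.
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

\subsection{The generic well-posedness theorem}

If the instantaneous game has several equilibria, the players need a way of choosing among them.

\begin{defi}
A \emph{rule} is a family of closed sets $\cN(t)=\cN(t,\omega)\subset\R^m\times\mathbb{A}$ with two properties. The set $\{(t,\omega):\cN(t)\cap F\neq\emptyset\}$ is predictable for every compact $F$. The sections $\cN(t,x)=\{u:(x,u)\in\cN(t)\}$ are nonempty subsets of $\NE(t,x)$.

For $\varepsilon\ge0$ put
\[
O(t,x,\varepsilon)=\diam\bigcup_{|x'-x|\le\varepsilon}\cN(t,x').
\]
The rule is \emph{regular} if there is a constant $C$ such that, for all $(t,\omega)$ and $x_0\in\R^m$,
\begin{equation}\label{reg}
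\int_{|x-x_0|\le r}O(t,x,\varepsilon)\diff x\le C\varepsilon r^{m-1},\qquad 0<\varepsilon\le r .
\end{equation}
\end{defi}

Condition \eqref{reg} allows jumps across hypersurfaces, as in bang-bang control. We say that $u$ \emph{follows} $\cN$ if $u(t)\in\cN(t,S^{u,w}(t))$ a.e. Such a control is a Nash equilibrium by Theorem \ref{thm:mp}. Following $\cN$ is equivalent to the vanishing of the \emph{defect}
\[
\dft_w(u)=E\int_0^T\dist\big((S^{u,w}(t),u(t)),\cN(t)\big)\diff t .
\]

\begin{defi}
The game is \emph{well posed} at $w$ for the rule $\cN$ if there is $u^*\in\cA$ with $\dft_w(u^*)=0$, and every sequence with $\dft_w(u_n)\to0$ converges to $u^*$ in $L^1$.
\end{defi}

\begin{rem}\label{rem:stab}
In that case $u^*$ is the only control that follows $\cN$. It is also stable. Indeed, Lemma \ref{lem:bsde}(2) gives, for $w,w'$ in a bounded set and all $u\in\cA$,
\begin{equation}\label{deflip}
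|\dft_w(u)-\dft_{w'}(u)|\le C\|w-w'\|_\infty .
\end{equation}
Hence, if $w_n\to w$ uniformly and $u_n$ follows $\cN$ for $w_n$, then $u_n\to u^*$.
\end{rem}

Let $C^0$ be the space of continuous functions from $[0,T]$ to $\R^m$, and let $C^\gamma$, $0<\gamma<1$, be the H\"older space. A Borel set $\cW\subset C^\gamma$ is \emph{prevalent} \cite{HSY} if some compactly supported probability measure gives full mass to every translate of $\cW$. We call $\cW$ \emph{generic} if it is both prevalent and a dense $G_\delta$.

On an auxiliary space $(\Omega',P')$, let $W$ be an $m$-dimensional Brownian motion. For $H\in(0,1)$ put
\[
W^H(t)=\int_t^{2T}(s-t)^{H-1/2}\diff W(s),\qquad t\in[0,T].
\]
This is a time-reversed Riemann--Liouville process. We use the version with paths in $C^\gamma$ for all $\gamma<H$. It only serves to pick a deterministic perturbation before the game starts.

\begin{thm}[Generic well-posedness]\label{thm:main}
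Let $\cN$ be a regular rule, and let $\cW$ be the set of $w\in C^0$ at which the game is well posed for $\cN$.
\begin{enumerate}
\item For every $\gamma\in[0,1)$, the set $\cW\cap C^\gamma$ is generic in $C^\gamma$.
\item Let $w^0\in C^0$, $H\in(0,1)$ and $\delta>0$. Then $P'$-almost surely $w=w^0+\delta W^H$ belongs to $\cW$, and the equilibrium $u^*$ has the following properties.
\begin{enumerate}
\item The set $\cN(t,S^{u^*,w}(t))$ is a singleton a.e.
\item There is $C_w<\infty$ such that every sequence in $\cA$ with $v^{n+1}(t)\in\cN(t,S^{v^n,w}(t))$ a.e.\ satisfies $\|v^n-u^*\|_1\le C_w2^{-n/3}$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

Property (b) says that policy iteration converges geometrically from every initial control.

\subsection{Existence and uniqueness of Nash equilibria}

We consider three classes of instantaneous games.
\begin{itemize}
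\item The game is \emph{separable} if $\chi_i(u)=u_i$ and $f_i(t,u)=f_i^1(t,u_i)+f_i^2(t,u_{-i})$. The compact sets $\mathbb{A}_i$ are arbitrary and no concavity is required.
\item It is \emph{monotone} (compare \cite{Rosen}) if $\chi_i(u)=u_i$, each $\mathbb{A}_i$ is convex, each $f_i$ is concave and differentiable in $u_i$, and
\[
\sum_i\langle\nabla_{u_i}f_i(t,u)-\nabla_{u_i}f_i(t,u'),u_i-u_i'\rangle\le0\qquad\text{for all }u,u'\in\mathbb{A}.
\]
\item It is \emph{semialgebraic} if the $f_i$ do not depend on $(t,\omega)$ and all $\mathbb{A}_i$, $f_i$, $\chi_i$ are semialgebraic. Random running payoffs can still be included in $a_i$.
\end{itemize}

\begin{thm}[Generic uniqueness]\label{thm:unique}
Suppose that the instantaneous game is
\begin{enumerate}
\item separable, or
\item monotone, or
\item semialgebraic, with at least one equilibrium for every $x$ and exactly one for Lebesgue almost every $x$.
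\end{enumerate}
Then the graph of $\NE$ is a regular rule. For every $w$ in the corresponding set $\cW$, and hence for generic $w\in C^\gamma$ with $0\le\gamma<1$, the game has exactly one Nash equilibrium $u^*\in\cA$. Moreover, if $w_n\to w$ uniformly, $\epsilon_n\to0$ and $u_n$ is an $\epsilon_n$-Nash equilibrium for $w_n$, then $u_n\to u^*$ in $L^1$.
\end{thm}

\begin{thm}[Generic existence]\label{thm:exist}
Suppose that the instantaneous game is semialgebraic and has an equilibrium for every $x$. Then $\NE$ has a semialgebraic selection, and the closure of the graph of any such selection is a regular rule. For each such rule and generic $w\in C^\gamma$ with $0\le\gamma<1$, exactly one Nash equilibrium follows the rule. In particular, a Nash equilibrium exists for generic $w$.
\end{thm}

\begin{proof}[Proofs]
See Appendix.
\end{proof}

\subsection{Sharpness of the threshold}

\begin{thm}\label{thm:sharp}
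There is a game of the type in Remark \ref{rem:basic}, with two players, two regimes and a monotone instantaneous game, which has a continuum of Nash equilibrium payoffs whenever $w_1$ and $w_2$ are bounded by $10^{-4}$ and are $10^{-4}$-Lipschitz. Hence generic uniqueness fails in the space of Lipschitz perturbations, and in every space of smoother ones.
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Application to robust players with entropy penalty who control the rate matrix}\label{sec:entropy}

We combine two ingredients that are treated separately in \cite[Section 4]{MM}, the entropy penalty and the control of the rate matrix. The numbers of players and regimes are arbitrary.

Player $i$ chooses $u_i=(u_{ij})_{j\le D}$ in the box $\prod_j[\underline u_{ij},\overline u_{ij}]$, where $\underline u_{ij}<\overline u_{ij}$ and $\sum_i\underline u_{ij}>-1$. Under $P^u$ the chain enters $e_j$ at rate $\lambda_j(t)(1+\sum_iu_{ij}(t))$, and the intensity of $N$ is unchanged. The running reward of player $i$ is
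\[
U_i(t)=F_i(t,u_{-i}(t))+\langle w_i(t)-p_i(t),u_i(t)\rangle .
\]
The coefficients $F_i$, $p_i$ and the discount rate $\kappa_i\ge0$ are bounded and predictable, $F_i$ is uniformly Lipschitz in $u_{-i}$, and $\xi_i$ is bounded. Given $\beta_i>0$, we define the utility of player $i$ as the bounded solution of
\begin{equation}\label{rec}
Y_i(t)=-\frac1{\beta_i}\ln E_{P^u}\Big[\exp\Big(-\beta_i\xi_i-\beta_i\int_t^T\big(U_i(s)-\kappa_i(s)Y_i(s)\big)\diff s\Big)\Big|\cF_t\Big].
\end{equation}
This is the recursive form of robust utility with a discounted relative entropy penalty of weight $1/\beta_i$ around $P^u$; see \cite{BMS,JMN,Sk}. Let $V_{ij}(t)$ be the predictable size of the jump of $Y_i$ at a switch to $e_j$.

\begin{thm}\label{thm:entropy}
For $0\le\gamma<1$ and generic $w\in C^\gamma$, this game has exactly one Nash equilibrium $u^*$, and $u^*_{ij}\in\{\underline u_{ij},\overline u_{ij}\}$ a.e. We have $u_{ij}^*=\overline u_{ij}$ where $S_{ij}>0$ and $u^*_{ij}=\underline u_{ij}$ where $S_{ij}<0$, with
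\[
S_{ij}(t)=w_{ij}(t)-p_{ij}(t)+\frac{\lambda_j(t)}{\beta_i}\big(1-e^{-\beta_iV_{ij}(t)}\big).
\]
\end{thm}

\begin{proof}
The map $\eta\mapsto-\beta^{-1}\ln E_{P^u}[e^{-\beta\eta}|\cF_t]$ is $1$-Lipschitz in $L^\infty$. By Picard iteration and Gronwall's lemma, \eqref{rec} has a unique bounded solution, and $|Y_i|\le C_R$ for all $u$ when $\|w\|_\infty\le R$.

Put $\widehat Y_i=-e^{-\beta_iY_i}/\beta_i$. By \eqref{rec}, the process $\widehat Y_i(t)\exp(-\beta_i\int_0^t(U_i-\kappa_iY_i)\diff s)$ is a bounded $P^u$-martingale. By the product rule and Girsanov's theorem, $\widehat Y_i$ solves \eqref{bsde} with generator
\[
\rho_i(y)\Big[F_i(t,u_{-i})+\langle x-p_i(t),u_i\rangle+\frac{\kappa_i(t)}{\beta_i}\ln\rho_i(y)\Big]+\sum_{l,j}u_{lj}\lambda_j(t)k(e_j).
\]
Here $\rho_i(y)$ is the projection of $-\beta_iy$ on $[e^{-\beta_iC_R},e^{\beta_iC_R}]$, and $\|w\|_\infty\le R$. This generator has the form \eqref{gen} with
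\[
\chi_i(u)=u_i,\qquad f_i=F_i-\langle p_i,u_i\rangle,\qquad a_{ij}=\lambda_j(t)k(e_j)/\rho_i(y).
\]
It satisfies Assumption \ref{A}, and its instantaneous game is separable. Let $\cW_R$ be the set given by Theorem \ref{thm:unique}.

The set $\bigcap_{R\in\mathbb N}\cW_R$ is generic in $C^\gamma$, because countable intersections of prevalent sets are prevalent \cite{HSY}. Take $w$ in this set and an integer $R>\|w\|_\infty$. Since $\widehat Y_i(0)$ is an increasing function of $Y_i(0)$, the two games have the same equilibria. This gives existence and uniqueness. The sign conditions follow from Theorem \ref{thm:mp}, as the jump of $\widehat Y_i$ at a switch to $e_j$ equals $\rho_i(\widehat Y_i(t-))(1-e^{-\beta_iV_{ij}})/\beta_i$.

Finally, by Theorem \ref{thm:main}(2)(a), $w$ is a uniform limit of perturbations whose equilibria take values in the vertices of the box. By Remark \ref{rem:stab}, so does $u^*$.
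\end{proof}

\subsection{Application to finite-action games without a correlation device}

Let each player have a finite set of pure actions, and let $\mathbb B$ be the set of pure profiles. Under the profile $b$, player $i$ earns $F_i(t,b)+w_i(t,b)$ per unit of time, and $\mu$ has compensator $\ell(t,b,\zeta)\nu_t(\dd\zeta)\diff t$. At time $T$ she receives $\xi_i$. We only assume that $F_i$ and $\ell$ are predictable, and that $\xi_i$, $F_i$ and $\ln\ell$ are bounded. Players use mixed actions and maximize their expected total payoff. Rewards and rates are averaged with the weights $u(b)=\prod_lu_l(b_l)$.

We call the game \emph{Markovian} if $F_i$ and $\ell$ depend on $\omega$ only through $\alpha(t-)$, and $\xi_i$ only through $\alpha(T)$.

\begin{thm}\label{thm:finite}
For $0\le\gamma<1$ and generic $w\in C^\gamma$, this game has a Nash equilibrium in mixed actions. If the game is Markovian, the equilibrium can be taken to be a function of $(t,\alpha(t-))$.
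\end{thm}

\begin{proof}
Let $\mathbb{A}_i$ be the simplex of mixed actions. Take $\rho_i=1$, $f_i=c_i=0$, $\chi_i(u)=(u(b))_{b\in\mathbb B}$ and
\[
a_i(t,k)=\Big(F_i(t,b)+\int_{\mathbb{M}}(\ell(t,b,\zeta)-1)k(\zeta)\,\nu_t(\dd\zeta)\Big)_{b\in\mathbb B}.
\]
Assumption \ref{A} holds, and $Y_i(0)$ is the expected payoff by Girsanov's theorem. The instantaneous game is the mixed extension of the finite game with payoff array $x$. It is semialgebraic and has an equilibrium by Nash's theorem, so Theorem \ref{thm:exist} applies.

Suppose that the game is Markovian and that $v$ is a function of $(t,\alpha(t-))$. By the backward Kolmogorov equation, $Y_i(t)$ is a function of $(t,\alpha(t))$. Hence $S^{v,w}(t)$ is a function of $(t,\alpha(t-))$. Policy iteration with the semialgebraic selection therefore stays in the class of Markov controls, which is closed in $L^1$. By Theorem \ref{thm:main}(2)(b), $u^*$ is Markov for a dense set of $w\in C^0$. By Remark \ref{rem:stab}, it is Markov for every $w\in\cW$.
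\end{proof}

\begin{rem}
For rates that are comparable across action profiles, the nonexistence of Markov equilibria discovered in \cite{Levy} is thus a nongeneric phenomenon in $C^\gamma$, $\gamma<1$.
\end{rem}

\section{Conclusion}\label{sec:concl}

We studied regime-switching games with full information and generators of the form \eqref{gen}. For generic $\gamma$-H\"older marginal payoffs with $\gamma<1$, a regular rule for the instantaneous game determines exactly one Nash equilibrium. When the instantaneous game is separable or monotone, there is no other equilibrium. This uniqueness fails for Lipschitz perturbations.

Our results do not cover control of the Brownian drift or volatility, infinite jump intensities, or the partial information allowed in \cite{MM}. The proof uses the fact that $K_i$ is a jump of $Y_i$, and so is bounded pointwise in terms of $Y_i$. There is no such bound for $Z_i$. It would also be of interest to know whether smooth perturbations suffice for path-dependent separable games, since the game in Theorem \ref{thm:sharp} is not separable.

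\appendix
\section{}

Fix $R>0$, and put $L=L_R$ and $M=1+L$. Constants denoted by $C$ may depend on $R$, $H$, $\delta$, the rule and the data. They never depend on the controls, on the indices $j,n$, or on the parameter $\theta$ below.

For $c\ge1$, the process $c^{\mu_t}\exp(-(c-1)\int_0^t\nu_s(\mathbb{M})\diff s)$ is a positive local martingale. Hence, for stopping times $\tau\le T$,
\begin{equation}\label{mom}
E[c^{\mu_T-\mu_\tau}|\cF_\tau]\le e^{(c-1)\Lambda T}.
\end{equation}

For $t\in[0,T)$ and $j\ge0$, put
\[
r_j=2^{-j}T,\qquad s_j(t)=r_j\big(\lfloor t/r_j\rfloor+2\big).
\]
Then $r_j<s_j(t)-t\le2r_j$, so $s_j(t)$ decreases from $s_0(t)=2T$ to $t$. The sets
\[
\Delta_j(t)=[s_j(t),s_{j-1}(t))\cap[0,T],\qquad j\ge1,
\]
form a partition of $(t,T]$, and $s-t\le4r_j$ for $s\in\Delta_j(t)$.

Let $\theta\ge0$, and let $G\ge0$ be bounded and predictable. We define the predictable process $\Pi_jG\geq 0$ by requiring that, for all predictable $\varphi\ge0$,
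\begin{equation}\label{Pi}
E\int_0^T\varphi(t)\,\Pi_jG(t)\diff t=E\int_0^T\varphi(t)\Big(\int_{\Delta_j(t)}M^{\mu_s-\mu_t}e^{\theta(s-t)}G(s)\diff s\Big)(\dd t+\dd\mu_t).
\end{equation}
It exists by the Radon--Nikodym theorem. Indeed, the right side defines a finite measure by \eqref{mom}, and it vanishes if $\varphi=0$ a.e., because $\mu$ has an absolutely continuous compensator. We put $\Pi G=\sum_{j\ge1}\Pi_jG$. These operators are additive and monotone in $G$. By dominated convergence, $\Pi G_n\to0$ and $\Pi_jG_n\to0$ in $L^1$ whenever $G_n\to0$ boundedly in measure.

\begin{lem}\label{lem:bsde}
Let $u,u'\in\cA$, and let $w,w'$ be bounded by $R$. Denote the corresponding solutions of \eqref{bsde} by $(Y,Z,K)$ and $(Y',Z',K')$.
\begin{enumerate}
\item $Y_i$ and $K_i$ are bounded by $C$. There is a positive process $A_i$ with $E[A_i(s)^{-1}]\le C$ and $A_i(0)=1$ such that, for all stopping times $\tau\le T$,
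\begin{equation}\label{lin}
Y_i'(\tau)-Y_i(\tau)=E\Big[\int_\tau^T\frac{A_i(s)}{A_i(\tau)}\,\bar g_i(s)\diff s\Big|\cF_\tau\Big],
\end{equation}
where $\bar g_i=g_i(\cdot,Y_i,Z_i,K_i,u',w_i')-g_i(\cdot,Y_i,Z_i,K_i,u,w_i)$.
\item If $|u-u'|+|w-w'|\le h$ a.e.\ for a deterministic function $h$, then
\[
|a^{u,w}(t)-a^{u',w'}(t)|\le C\int_t^Th(s)\diff s\quad\text{a.e.}
\]
\item There is a constant $C_1$ such that, for all $\theta\ge0$,
\[
|a^{u,w}-a^{u',w}|\le C_1\big(\Pi|u-u'|+e^{-2\theta T}\big)\quad\text{a.e.}
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) We drop the index $i$. By Assumption \ref{A}, the generator of $Y'-Y$ is
\[
b^0(Y'-Y)+b^1(Z'-Z)+\int\psi\,(K'-K)\diff\nu_t+\bar g,
\]
with predictable coefficients satisfying $|b^0|,|b^1|\le L$ and $-1+1/L\le\psi\le L$. Let $A$ solve the adjoint equation
\[
\dd A(t)=A(t-)\Big[b^0\diff t+b^1\diff B(t)+\int\psi\,\widetilde\mu(\dd t,\dd\zeta)\Big],\qquad A(0)=1 .
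\]
Write $\mathcal E(\tau,s)=\exp(\int_\tau^sb^1\diff B-\frac12\int_\tau^s|b^1|^2\diff t)$. The explicit formula for $A$ gives
\begin{equation}\label{Abound}
C^{-1}L^{-(\mu_s-\mu_\tau)}\mathcal E(\tau,s)\le\frac{A(s)}{A(\tau)}\le CM^{\mu_s-\mu_\tau}\mathcal E(\tau,s),\qquad s\ge\tau .
\end{equation}
By \eqref{mom}, the suprema of $A$ and $1/A$ have moments of all orders, and $E[A(s)/A(\tau)|\cF_\tau]\le C$ on $\{\tau\le s\}$. The product rule now gives \eqref{lin}.

Linearizing in the same way around $(y,z,k)=(0,0,0)$ gives $|Y|\le C$. At a jump of $\mu$ with mark $\zeta$ we have $Y(t)-Y(t-)=K(t,\zeta)$. Hence $|K|\le2C$, $\nu_t(\dd\zeta)\diff t\diff P$-almost everywhere.

(2) By (1) and Assumption \ref{A}(3), $|\bar g|\le C(|u-u'|+|w-w'|)$. So \eqref{lin} gives $|Y'(t)-Y(t)|\le C\int_t^Th\diff s$ for all $t$. Then $|K'-K|$ is bounded by twice this quantity, and the Lipschitz property of $a_i$ gives the claim.

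(3) Let $w'=w$. On $\{\tau\le s\}$ put $r=s-\tau$, $Q=\exp(4L^2T+\theta r)$ and $p=\theta/(2L^2)$. We use the inequality
\[
\mathcal E(\tau,s)\le Q+Q^{-p}\mathcal E(\tau,s)^{1+p}.
\]
For $q\ge1$ we have $E[\mathcal E(\tau,s)^q|\cF_\tau]\le e^{q^2L^2r/2}$. The Cauchy--Schwarz inequality and \eqref{mom} therefore give
\[
Q^{-p}E\big[M^{\mu_s-\mu_\tau}\mathcal E(\tau,s)^{1+p}\big|\cF_\tau\big]\le CQ^{-p}e^{(1+p)^2L^2r}\le C'Q^{-p}e^{2p^2L^2r}=C'e^{-2\theta T}.
\]
Together with \eqref{lin} and \eqref{Abound}, this yields
\begin{equation}\label{Ybound}
|Y'(\tau)-Y(\tau)|\le CE\Big[\int_\tau^TM^{\mu_s-\mu_\tau}e^{\theta(s-\tau)}|u-u'|(s)\diff s\Big|\cF_\tau\Big]+Ce^{-2\theta T}.
\end{equation}
Write $\bar Y=Y'-Y$ and $\bar K=K'-K$. For predictable $\varphi\ge0$,
\begin{align*}
E\int_0^T\varphi\,|a_i^{u,w}-a_i^{u',w}|\diff t
&\le CE\int_0^T\varphi(t)\Big(|\bar Y(t-)|+\int_{\mathbb{M}}|\bar Y(t-)+\bar K(t,\zeta)|\,\nu_t(\dd\zeta)\Big)\diff t\\
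&=CE\int_0^T\varphi(t)\,|\bar Y(t)|\,(\dd t+\dd\mu_t).
\end{align*}
Apply \eqref{Ybound} at deterministic times and at the jump times of $\mu$. By \eqref{Pi}, the last expression is at most $CE\int_0^T\varphi\,(\Pi|u-u'|+e^{-2\theta T})\diff t$. Since $\varphi$ is arbitrary, (3) follows.
\end{proof}

We note two consequences. By (2), the restriction of $a^{u,w}$ to $[s,T]$ depends only on the restrictions of $u$ and $w$ to $[s,T]$. By (2) and (3), where $\theta$ may be taken large, the map $(u,w)\mapsto a^{u,w}$ is continuous for the $L^1$ norms on $\{\|w\|_\infty\le R\}$. In particular, $\dft_w$ is continuous on $\cA$.

\begin{proof}[Proof of Theorem \ref{thm:mp}]
Define the regret
\[
\mathcal R_i(t,x,u)=\max_{v\in\mathbb{A}_i}h_i(t,x,(v,u_{-i}))-h_i(t,x,u)\ge0 .
\]
It is predictable in $(t,\omega)$ and continuous in $(x,u)$. The graph of $\NE(t,\cdot)$ is the zero set of $\sum_i\mathcal R_i(t,\cdot,\cdot)$.

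For a deviation $u'=(v,u_{-i})$ and $w'=w$, formula \eqref{gen} gives
\[
\bar g_i=\rho_i(Y_i)\big[h_i(\cdot,S^{u,w},u')-h_i(\cdot,S^{u,w},u)\big].
\]
If $u\in\NE(\cdot,S^{u,w})$ a.e., then $\bar g_i\le0$, and \eqref{lin} gives $Y_i'(\tau)\le Y_i(\tau)$.

Conversely, let $u$ be an $\epsilon$-Nash equilibrium. Let $v$ be a predictable maximizer in the definition of $\mathcal R_i(t,S^{u,w}(t),u(t))$. Since $\rho_i(Y_i)$ is bounded away from zero, \eqref{lin} gives $E\int_0^TA_i\mathcal R_i\diff t\le C\epsilon$. By the Cauchy--Schwarz inequality and the bound on $E[A_i^{-1}]$,
\begin{equation}\label{regret}
E\int_0^T\mathcal R_i\big(t,S^{u,w}(t),u(t)\big)^{1/2}\diff t\le C\epsilon^{1/2}.
\end{equation}
Taking $\epsilon=0$ completes the proof.
\end{proof}

We now prepare the proof of Theorem \ref{thm:main}, starting with measurability. For closed $F\subset\mathbb{A}$, the distance from $x$ to the closed set $\{x':\cN(t,x')\cap F\ne\emptyset\}$ is predictable in $(t,\omega)$ and continuous in $x$. The set $\bigcup_{|x'-x|\le\varepsilon}\cN(t,x')$ meets $F$ exactly when this distance is at most $\varepsilon$. It is therefore a measurable compact-valued correspondence of $(t,\omega,x,\varepsilon)$. By the Kuratowski--Ryll-Nardzewski and Castaing theorems, $O$ is jointly measurable and there is a jointly measurable selection $\mathfrak s(t,x)\in\cN(t,x)$.

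Let $w=w^0+\delta W^H$, and let $\bar w(t)$ be the projection of $w(t)$ on the closed ball of radius $R$. For $u\in\cA$ we write
\[
\bar S^u=w+a^{u,\bar w}.
\]
This equals $S^{u,w}$ on the event $\{\|w\|_\infty\le R\}$.

Let $\cG_s$ be the completed $\sigma$-field on $\Omega'$ generated by the increments of $W$ on $[s,2T]$, and let $E'$ denote expectation under $P'$. A random element $V:\Omega'\to L^1$ is \emph{backward adapted} if $V\mathbf 1_{[s,T]}$ is $\cG_s$-measurable for each $s\in[0,T]$. The process $w$ is backward adapted. By the consequences of Lemma \ref{lem:bsde}, if $u$ is backward adapted, then so is $\bar S^u$.

Since $L^1$ is separable, a $\cG_s$-measurable element of $L^1$ has a version that is measurable for the product of the predictable $\sigma$-field and $\cG_s$. Thus backward adaptedness is preserved under composition with $\mathfrak s$ and $O$. Each application of Fubini's theorem below involves only countably many such versions.

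\begin{lem}\label{lem:avg}
Let $\cN$ be regular, let $u:\Omega'\to\cA$ be backward adapted, and let $j\ge0$. Let $\varepsilon(t,\omega,\omega')\geq0$ be jointly measurable, and $\cG_{s_j(t)}$-measurable in $\omega'$. Then
\[
E'\big[O(t,\bar S^u(t),\varepsilon(t))\big]\le Cr_j^{-H}E'[\varepsilon(t)]\qquad\text{for a.e. }(t,\omega).
\]
\end{lem}

\begin{proof}
\emph{Step 1: freezing.} Fix $u^0\in\mathbb{A}$. For a dyadic multiple $s$ of $T$, replace $(u,\bar w)$ by $(u^0,0)$ on $[0,s)$, and call the resulting $a$-process $a^{[s]}$. It is $\cG_s$-measurable. By Lemma \ref{lem:bsde}(2), $|a^{u,\bar w}(t)-a^{[s]}(t)|\le C(s-t)$ a.e.\ on $\{t<s\}$.

Fix $(t,\omega)$ outside a null set, so that all these inequalities hold $P'$-almost surely. Write $s_n=s_n(t)$, and put
\[
\Theta_n=w^0(t)+a^{[s_n]}(t),\qquad b_n=\delta\int_{s_n}^{2T}(s-t)^{H-1/2}\diff W(s),\qquad \sigma_n^2=\frac{\delta^2(s_n-t)^{2H}}{2H}.
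\]
The variable $X_n=b_n+\Theta_n$ is $\cG_{s_n}$-measurable and converges in probability to $\bar S^u(t)$. The increment $b_{n+1}-b_n$ is independent of $\cG_{s_n}$. It is centered Gaussian with covariance $(\sigma_n^2-\sigma_{n+1}^2)\mathrm{Id}$. Moreover,
\begin{equation}\label{ratio}
|\Theta_{n+1}-\Theta_n|\le Cr_n\le C'r_n^{1-H}\sigma_{n+1}.
\end{equation}

\emph{Step 2: passing through the scales.} Let $\phi_\sigma$ be the centered Gaussian density with covariance $\sigma^2\mathrm{Id}$, and put $\mathsf P_\sigma h=\phi_\sigma*h$. For $v/\sigma$ in a bounded set, the mean value theorem gives
\begin{equation}\label{gauss}
\phi_\sigma(y+v)\le\phi_\sigma(y)+C\frac{|v|}{\sigma}\phi_{2\sigma}(y).
\end{equation}
Let $h\ge0$ be bounded and uniformly continuous. For $n\ge j$ put
\[
q_n=\sup_{x\in\R^m}\big\|E'[\mathsf P_{\sigma_n}h(x+X_n)|\cG_{s_j}]\big\|_{L^\infty(P')}.
\]
By \eqref{ratio} and \eqref{gauss},
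\[
\mathsf P_{\sigma_{n+1}}h(x+X_{n+1})\le\big(\mathsf P_{\sigma_{n+1}}h+Cr_n^{1-H}\mathsf P_{2\sigma_{n+1}}h\big)(x+b_{n+1}+\Theta_n).
\]
The conditional expectation of the right side given $\cG_{s_n}$ is
\[
\mathsf P_{\sigma_n}h(x+X_n)+Cr_n^{1-H}\int\phi_{\sqrt3\sigma_{n+1}}(v)\,\mathsf P_{\sigma_n}h(x+v+X_n)\diff v .
\]
Hence $q_{n+1}\le(1+Cr_n^{1-H})q_n$. Since $H<1$, the product of these factors converges. Also $q_j\le\sup\mathsf P_{\sigma_j}h$. Letting $n\to\infty$ gives
\begin{equation}\label{dens}
E'[h(\bar S^u(t))|\cG_{s_j}]\le C\sup_x\mathsf P_{\sigma_j}h(x).
\end{equation}

\emph{Step 3: the oscillation.} Let $\eta>0$. By \eqref{reg}, the mean of $O(t,\cdot,\eta)$ over any ball of radius $r\ge\eta$ is at most $C\eta/r$. For $r<\eta$ the same bound holds because $O\le\diam\mathbb{A}$. The density $\phi_\sigma$ is a mixture of uniform densities on centered balls of radius $\sigma\varrho$, where $\varrho$ has the chi distribution with $m+2$ degrees of freedom. As $1/\varrho$ is integrable,
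\[
\mathsf P_\sigma O(t,\cdot,\eta)\le C\eta/\sigma .
\]
Let $h(x)$ be the mean of $O(t,\cdot,2\eta)$ over the ball of radius $\eta$ around $x$. This function is bounded and Lipschitz, it dominates $O(t,\cdot,\eta)$, and $\mathsf P_\sigma h\le C\eta/\sigma$. By \eqref{dens},
\[
E'\big[O(t,\bar S^u(t),\eta)\big|\cG_{s_j}\big]\le C\eta\,r_j^{-H}.
\]
This bound extends to positive $\cG_{s_j}$-measurable $\eta$ with countably many values. Since $O$ increases with its last argument, approximating $\varepsilon(t)$ from above proves the lemma.
\end{proof}

\begin{lem}\label{lem:weight}
For $c>0$ and $H'\in(0,1)$ there is a predictable process $\Xi\ge1$ with $\|\Xi\|_1<\infty$ such that, for all $s\le T$,
\[
c\int_{(0,s)}(s-t)^{-H'}M^{\mu_{s-}-\mu_t}\,\Xi(t)\,(\dd t+\dd\mu_t)\le\Xi(s).
\]
\end{lem}

\begin{proof}
Put $V_0=1$ and
\[
V_{n+1}(s)=c\int_{(0,s)}(s-t)^{-H'}V_n(t)\,(\dd t+\dd\mu_t).
\]
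Each $V_n$ is predictable, being an increasing limit of continuous adapted processes. Let $\Xi_n(s)=M^{\mu_{s-}}V_n(s)$ and $\Xi=\sum_n\Xi_n$. The stated inequality holds because $\mu_{t-}\le\mu_t$.

For $t<s$ we have $M^{\mu_{s-}}V_n(t)\le M^{1+\mu_T-\mu_t}\Xi_n(t)$. We apply \eqref{mom} at deterministic times and at jump times, and then replace $\dd\mu_t$ by its compensator. This gives
\[
E\,\Xi_{n+1}(s)\le Cc\int_0^s(s-t)^{-H'}E\,\Xi_n(t)\diff t .
\]
By induction, $E\,\Xi_n(s)\le C_c^{\,n+1}/\Gamma(1+n(1-H'))$ for some constant $C_c$. This is summable in $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first prove (2) with $\bar S^u$ in place of $S^{u,w}$, including in the definition of the defect. The two agree on $\{\|w\|_\infty\le R\}$, so (2) follows by letting $R$ run through the integers.

\emph{Step 1: a majorant.} Starting from a constant control $u^0$, define
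\[
u^{n+1}(t)=\mathfrak s\big(t,\bar S^{u^n}(t)\big).
\]
For fixed $\theta\ge0$, put $G^0=\diam\mathbb{A}$ and
\begin{equation}\label{major}
\eta^n=C_1\big(\Pi G^n+2e^{-2\theta T}\big),\qquad G^{n+1}(t)=O\big(t,\bar S^{u^n}(t),\eta^n(t)\big).
\end{equation}
These are elements of $L^1$ defined for every $\omega'$. By \eqref{Pi}, the restriction of $\Pi G$ to $[s,T]$ depends only on that of $G$. Hence all $u^n$ and $G^n$ are backward adapted.

On each interval $[lr_j,(l+1)r_j)$ the function $s_j$ is constant, and there $\Pi_jG$ depends only on $G\mathbf 1_{[s_j,T]}$. We may therefore take $\Pi_jG^n(t)$ to be $\cG_{s_j(t)}$-measurable.

\emph{Step 2: the majorant is small.} Fix $H'\in(H,1)$. Let $\pi_j$, $j\ge0$, be proportional to $r_j^{H'-H}$ with $\sum_j\pi_j=1$. Put $\varepsilon_0=2e^{-2\theta T}$ and $\varepsilon_j=\Pi_jG^n$ for $j\ge1$. Wherever $\sum_l\varepsilon_l$ is finite, some $j$ satisfies $\varepsilon_j\ge\pi_j\sum_l\varepsilon_l$. Therefore
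\[
G^{n+1}(t)\le\sum_{j\ge0}O\big(t,\bar S^{u^n}(t),C_1\varepsilon_j(t)/\pi_j\big).
\]
Lemma \ref{lem:avg} applies to each term and gives
\begin{equation}\label{key}
E'G^{n+1}(t)\le Ce^{-2\theta T}+C\sum_{j\ge1}r_j^{-H'}E'\,\Pi_jG^n(t)\qquad\text{a.e.}
\end{equation}
Let $\Xi\ge1$ be predictable, integrable and independent of $\omega'$. Put
\[
m_n=E'E\int_0^T\Xi(t)e^{\theta t}G^n(t)\diff t .
\]
Multiply \eqref{key} by $\Xi(t)e^{\theta t}$ and integrate. We use \eqref{Pi}, the bound $r_j^{-H'}\le4(s-t)^{-H'}$ on $\Delta_j(t)$, and Fubini's theorem. The result is
\begin{align*}
m_{n+1}\le{}&C\|\Xi\|_1e^{-\theta T}\\
&+C_2\,E'E\int_0^Te^{\theta s}G^n(s)\int_{(0,s)}(s-t)^{-H'}M^{\mu_{s-}-\mu_t}\,\Xi(t)\,(\dd t+\dd\mu_t)\diff s,
\end{align*}
where $C_2$ does not depend on $\Xi$, $\theta$ or $n$. Take $\Xi$ from Lemma \ref{lem:weight} with $c=2C_2$. Then $m_{n+1}\le\frac12m_n+Ce^{-\theta T}$ and $m_0\le Ce^{\theta T}$, so
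\[
E'\|G^n\|_1\le m_n\le C\big(2^{-n}e^{\theta T}+e^{-\theta T}\big).
\]
For each $n$, let $d_n$ be the value of $\|G^n\|_1$ obtained with $e^{2\theta T}=2^n$. Then $E'd_n\le C2^{-n/2}$, and hence $\sum_n2^{n/3}d_n<\infty$ almost surely. In Steps 3 and 4 we fix $\omega'$ for which this series converges.

\emph{Step 3: existence and policy iteration.} Let $(v^n)$ be any sequence in $\cA$ with $v^{n+1}\in\cN(\cdot,\bar S^{v^n})$ a.e. We claim that $|v^n-u^n|\le G^n$ a.e., for all $n$ and $\theta$. This is clear for $n=0$. If it holds for $n$, Lemma \ref{lem:bsde}(3) gives $|\bar S^{v^n}-\bar S^{u^n}|\le\eta^n$. By the definition of $O$ and \eqref{major}, it then holds for $n+1$. Consequently
\[
\|v^n-u^n\|_1\le d_n .
\]
Taking $v^n=u^{n+l}$ shows that $(u^n)$ is a Cauchy sequence. Its limit $u^*\in\cA$ satisfies $\|u^n-u^*\|_1\le d_n$. Thus $\|v^n-u^*\|_1\le2d_n$ for every such sequence, which is (b). Since $\bar S^{u^n}\to\bar S^{u^*}$ in $L^1$ and $\cN(t)$ is closed, $u^*$ has defect zero.

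\emph{Step 4: uniqueness and stability.} Let $(v_l)$ be any sequence whose defects tend to zero. Fix $\theta$. We show by induction on $n$ that
\begin{equation}\label{approx}
(|v_l-u^n|-G^n)^+\to0\quad\text{in measure as }l\to\infty .
\end{equation}
The case $n=0$ is clear. Assume \eqref{approx} for $n$, and let $o(1)$ denote processes that tend to zero in measure. By Lemma \ref{lem:bsde}(3) and the continuity of $\Pi$,
\[
|\bar S^{v_l}-\bar S^{u^n}|\le C_1\big(\Pi G^n+e^{-2\theta T}\big)+o(1)=\eta^n-C_1e^{-2\theta T}+o(1).
\]
Let $(x_l,v_l')$ be a point of $\cN(t)$ nearest to $(\bar S^{v_l}(t),v_l(t))$. The distance between these two points is $o(1)$. Outside a set whose measure tends to zero, we thus have $|x_l-\bar S^{u^n}(t)|\le\eta^n(t)$, and hence $|v_l'-u^{n+1}(t)|\le G^{n+1}(t)$. This proves \eqref{approx} for $n+1$.

It follows that $\limsup_l\|v_l-u^*\|_1\le2d_n$ for every $n$. Hence $v_l\to u^*$, and the game is well posed.

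As an almost sure limit of the $u^n$, the random control $u^*$ is backward adapted. Lemma \ref{lem:avg} with $\varepsilon=0$ shows that almost surely $O(t,\bar S^{u^*}(t),0)=0$ a.e. This is (a), and (2) is proved.

\emph{Step 5: genericity.} Let $0\le\gamma<\gamma'<H<1$. Applying (2) with $w^0\in C^\gamma$ and $\delta=1/n$, $n\ge1$, shows that $\cW\cap C^\gamma$ is dense in $C^\gamma$. For $w\in C^0$ put
\[
\mathfrak d(w)=\lim_{\eta\downarrow0}\diam\{u\in\cA:\dft_w(u)<\eta\}.
\]
By \eqref{deflip}, $\mathfrak d$ is upper semicontinuous on $C^0$. It vanishes on $\cW$.

Conversely, suppose that $\mathfrak d(w)=0$. By \eqref{deflip} and the density of $\cW$, there are sequences with $\dft_w(u_n)\to0$. All of them are Cauchy and have the same limit. This limit has defect zero by continuity, so $w\in\cW$. Thus $\cW=\{\mathfrak d=0\}$ is a $G_\delta$ in $C^0$, and $\cW\cap C^\gamma$ is a $G_\delta$ in $C^\gamma$.

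Finally, condition the law of $W^H$ on a closed ball of $C^{\gamma'}$ that has positive probability. This ball is compact in $C^\gamma$. By (2), the conditioned law gives full mass to every translate of $\cW\cap C^\gamma$. This proves (1).
\end{proof}

\begin{lem}\label{lem:regular}
A rule $\cN$ is regular in each of the following cases.
\begin{enumerate}
\item $\mathbb{A}\subset\R^m$, and $\langle x-x',u-u'\rangle\ge0$ for all $(t,\omega)$ and all $(x,u),(x',u')\in\cN(t)$.
\item $\cN$ is a fixed semialgebraic set, and $\cN(x)$ is a singleton for almost every $x$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\mathbf B(x,r)$ for the closed ball, and let $0<\varepsilon\le r$.

(1) We use Minty's parametrization, as in \cite{AA}. Fix $(t,\omega)$, and let $\widehat\cN(x)$ be the convex hull of $\cN(t,x)$. This correspondence is bounded, monotone and upper semicontinuous, with nonempty compact convex values. By Kakutani's theorem, for each $z\in\R^m$ there is $x$ with $z\in x+r\widehat\cN(x)$. By monotonicity, this point $x=\Psi(z)$ is unique and $\Psi$ is $1$-Lipschitz.

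The set
\[
\Psi^{-1}(\mathbf B(x,\varepsilon))=\bigcup_{x'\in\mathbf B(x,\varepsilon)}\big(x'+r\widehat\cN(x')\big)
\]
is connected, and its diameter is at least $rO(t,x,\varepsilon)-2\varepsilon$. Its $\varepsilon$-neighbourhood lies in $\Psi^{-1}(\mathbf B(x,2\varepsilon))$. Slicing by hyperplanes orthogonal to a diameter gives
\[
\varepsilon^{m-1}\big(rO(t,x,\varepsilon)-2\varepsilon\big)\le C\operatorname{vol}\Psi^{-1}(\mathbf B(x,2\varepsilon)).
\]
Integrate over $x\in\mathbf B(x_0,r)$. By Fubini's theorem, the integral of the right side is at most
\[
C\varepsilon^m\operatorname{vol}\Psi^{-1}(\mathbf B(x_0,3r))\le C'\varepsilon^mr^m,
\]
because $|z-\Psi(z)|\le Cr$. This gives \eqref{reg}.

(2) For a coordinate $l$ of $\mathbb{A}$ and a level $b\in\R$, put
\[
Z_{l,b}=\Big\{x:\min_{u\in\cN(x)}u^{(l)}\le b\Big\}\cap\Big\{x:\max_{u\in\cN(x)}u^{(l)}\ge b\Big\}.
\]
The two sets on the right are closed and cover $\R^m$. A ball that meets both of them therefore meets $Z_{l,b}$. With $c=\max_{\mathbb{A}}|u|$, it follows that
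\begin{equation}\label{levels}
O(x,\varepsilon)\le\sum_l\int_{-c}^c\mathbf 1\{\dist(x,Z_{l,b})\le\varepsilon\}\diff b .
\end{equation}
For fixed $l$, the sets $Z_{l,b}$ are disjoint outside a null set. So all but countably many of them are null.

By the Tarski--Seidenberg theorem \cite{BCR}, the set $\{(x,b):x\in Z_{l,b}\}$ is described by sign conditions on finitely many polynomials in $(x,b)$. A null section has no interior point. It is thus contained in the zero set of the product of those polynomials that do not vanish identically in $x$ for this $b$. The degree of this product is bounded independently of $b$.

Wongkew's theorem \cite{Wong} implies the following. If $Q\neq0$ is a polynomial on $\R^m$, the $\varepsilon$-neighbourhood of $\{Q=0\}\cap\mathbf B(x_0,2r)$ has volume at most $C\varepsilon r^{m-1}$, where $C$ depends only on $m$ and $\deg Q$. Integrating \eqref{levels} over $\mathbf B(x_0,r)$ now gives \eqref{reg}.
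\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
The set $\NE(t,x)$ is nonempty: by compactness in the separable case, by Kakutani's theorem in the monotone case, and by assumption in the third case. Its graph is the zero set of $\sum_i\mathcal R_i$, and so it is a rule.

Let $u\in\NE(t,x)$ and $u'\in\NE(t,x')$. In the separable case, add the two optimality inequalities of each player. In the monotone case, add the first order conditions
\[
\langle\nabla_{u_i}f_i(t,u)+x_i,u_i'-u_i\rangle\le0,\qquad\langle\nabla_{u_i}f_i(t,u')+x_i',u_i-u_i'\rangle\le0
\]
over $i$. In both cases $\langle x-x',u-u'\rangle\ge0$. Lemma \ref{lem:regular} therefore shows that the rule is regular in all three cases. By Theorem \ref{thm:mp}, the controls that follow it are exactly the Nash equilibria. Existence and uniqueness follow from Theorem \ref{thm:main}.

Now let $u_n$ be $\epsilon_n$-Nash equilibria for $w_n$. By \eqref{regret}, $\sum_i\mathcal R_i(\cdot,S^{u_n,w_n},u_n)\to0$ in measure. The pairs $(S^{u_n,w_n},u_n)$ take values in a fixed compact set, on which $\sum_i\mathcal R_i(t,\cdot,\cdot)$ is continuous. Along every subsequence on which the regrets converge a.e., the distance of these pairs to the graph of $\NE$ thus tends to zero a.e. Hence $\dft_{w_n}(u_n)\to0$. By \eqref{deflip}, $\dft_w(u_n)\to0$, and so $u_n\to u^*$.
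\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
The graph of $\NE$ is closed and semialgebraic. The lexicographically smallest point of $\NE(x)$ is a semialgebraic selection. Any semialgebraic selection is continuous on an open set of full measure \cite{BCR}. The closure of its graph is therefore a semialgebraic rule whose sections are singletons almost everywhere. Lemma \ref{lem:regular}(2) and Theorems \ref{thm:main} and \ref{thm:mp} give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The example uses a sliding motion in the sense of Filippov, which in reversed time is first attracting and then repelling.

Let $T=1/200$, $D=2$, $\alpha(0)=e_1$ and $\lambda_{12}=\lambda_{21}=1$. Let $\tau$ be the first switching time. Take $\mathbb{A}_1=\mathbb{A}_2=[0,2]$ and $\xi_i=0$. Put $\vartheta(t)=2$ for $t\le T/2$ and $\vartheta(t)=0$ for $t>T/2$. With $\Sigma=u_1+u_2$, define
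\[
g_i=\begin{cases}-\tfrac12\Sigma^2+(1+w_i)u_i+\vartheta(t)u_{-i}+\Sigma\,k(e_2),&t\le\tau,\\[2pt](w_i-1)u_i,&t>\tau.\end{cases}
\]
This is a game as in Remark \ref{rem:basic}, in which the first switch occurs at rate $1+\Sigma$. Its instantaneous game is monotone. For $t\le\tau$ and $|x_1|,|x_2|<1$, the first order conditions show that the following actions are in $\NE(t,x)$:
\begin{equation}\label{static}
\Sigma=1+\max(x_1,x_2),\qquad u_1=\frac{\Sigma(1+v)}2,\qquad u_2=\frac{\Sigma(1-v)}2,
\end{equation}
where $v\in[-1,1]$, and $v=\operatorname{sign}(x_1-x_2)$ if $x_1\ne x_2$.

We look for equilibria with $u=0$ after $\tau$ and $Y_i(t)=y_i(T-t)\mathbf 1_{t<\tau}$, where $y_i$ is deterministic. Then $Z_i=0$, and before $\tau$ we have $K_i(t,e_2)=-y_i$. The switching process is $x_i=w_i-y_i$. We write everything in the reversed time $s=T-t$. Equation \eqref{bsde} becomes
\begin{equation}\label{ode}
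\dot y_i=-\tfrac12\Sigma^2+(1+w_i)u_i+\vartheta u_{-i}-(1+\Sigma)y_i,\qquad y_i(0)=0 .
\end{equation}
By Theorem \ref{thm:mp}, every solution of \eqref{static}--\eqref{ode} gives a Nash equilibrium.

As long as $|y_i|\le1/50$, we have $\Sigma\in[0.97,1.03]$ and $|\dot y_i|\le3$ for any $v\in[-1,1]$. Since $3T<1/50$, this region is never left. The difference $d=x_1-x_2$ satisfies $\dot d=q-pv$, where
\[
p=\Sigma\Big(1-\vartheta+\frac{w_1+w_2}2\Big),\qquad q=\dot w_1-\dot w_2-\frac{\Sigma(w_1-w_2)}2+(1+\Sigma)(y_1-y_2).
\]
Here $|q|\le0.1$. Moreover, $p\ge0.9$ for $s<T/2$ and $p\le-0.9$ for $s\ge T/2$. For each of the three choices $v=1$, $v=-1$ and $v=q/p$, the right side of \eqref{ode} is measurable in $s$ and Lipschitz in $y$. Each choice therefore determines a unique solution.

Fix any $s^*\in[T/2,T]$ and proceed in three stages.
\begin{itemize}
\item Use $v=\operatorname{sign}d(0)$ until $d$ vanishes. Since $|d(0)|\le2\cdot10^{-4}$ and $|d|$ decreases at speed at least $0.8$, this happens before $T/2$.
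\item Use $v=q/p$ until $s^*$. Then $d$ stays equal to zero.
\item Use $v=1$ after $s^*$. Then $\dot d\ge0.8$, so $d>0$.
\end{itemize}
The sign condition in \eqref{static} holds at each stage, so each $s^*$ gives a Nash equilibrium. The final value of $d$ is continuous in $s^*$. It is zero for $s^*=T$ and positive for $s^*<T$. It differs from $Y_2(0)-Y_1(0)$ by a constant that does not depend on $s^*$. Hence there is a continuum of equilibrium payoffs.
\end{proof}

\end{document}
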